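# Optimization-Derived Learning at Infinite Depth: Finite Certificates for Training and Generalization of Hyper-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-Derived Learning (ODL) fits a non-expansive module on finitely many examples and then iterates it to convergence. Without contraction, the iteration can be arbitrarily slow and its limit can depend discontinuously on the module. The usual guarantees then deteriorate with the depth. We prove guarantees that depend neither on the depth nor on a rate of convergence.

For training, we show that every convergent non-expansive iteration in $\mathbb R^n$ has a certificate of $(2n/\varepsilon)^{O(n^4)}$ points. Any non-expansive module with the same values at these points reproduces the whole infinite trajectory with relative error $\varepsilon$. Exponential dependence on $n$ is necessary. For hyper-training, we show that the fixed point selected by a semialgebraic, or more generally definable, family of averaged modules is a uniform limit of definable maps. Hence hyper-training at infinite depth generalizes for every data distribution, at a polynomial rate in the semialgebraic case. No uniqueness, error bound or continuity in the hyper-parameters is assumed.

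## 1 Introduction

Many models in learning and vision are built by inserting trainable components into an optimization algorithm. Liu et al. (2022) call this Optimization-Derived Learning and describe it by one fixed-point iteration, the Generalized Krasnoselskii-Mann (GKM) scheme. Running the iteration is *training*, and fitting its hyper-parameters is *hyper-training*. Their main concern is the case of non-unique fixed points.

Their Bilevel Meta Optimization (BMO) algorithm selects a fixed point by adding gradient steps on the loss. A supervised loss is unavailable on a new input, so the deployed model runs the plain iteration. The trajectory then decides which fixed point is returned. This raises two questions.

1. Can boundedly many values of a module determine what it does at every depth?
2. Can finitely many examples determine the risk of its limit, uniformly over the hyper-parameters?

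For contractions, perturbation estimates answer such questions, with constants that blow up as the contraction factor tends to one. For non-expansive maps these estimates fail. The maps $u\mapsto u$ and $u\mapsto(1-\delta)u$ are arbitrarily close on bounded sets, yet their limits are far apart. We show that both questions nevertheless have positive answers.

### 1.1 Related Works

Generalization bounds for learned algorithms usually fix the number of iterations. They may count arithmetic operations and branches (Goldberg & Jerrum, 1995; Bartlett et al., 2022), use covering numbers that grow with the depth (Behboodi et al., 2022), or use PAC-Bayes inequalities (Sambharya & Stellato, 2025). Depth-free bounds are available under strong convexity or strong monotonicity (Chen et al., 2020; Pabbaraju et al., 2021).

Another approach changes the iteration so that its limit solves an explicit selection problem. BMO does this, as does Halpern anchoring in recurrent-depth models (Pethick, 2026). Plain iterations need not admit such a description; see Dauber et al. (2020) for gradient methods. We know of no earlier distribution-free guarantee for their limits under averagedness alone.

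In fixed-point theory, Kirszbraun's theorem shows that finite non-expansive data can always be interpolated. This underlies finite-horizon performance estimation (Ryu et al., 2020), but does not say that two interpolants have close trajectories. Uniform bounds on metastability (Kohlenbach et al., 2018) locate a long quiet stretch of a trajectory without locating its limit. That limit can even be non-computable for a computable map (Neumann, 2015).

Our proof borrows several classical ideas. Non-expansive dynamics is isometric on limit sets (Dafermos & Slemrod, 1973), and self-contracted curves have finite length (Manselli & Pucci, 1991; Daniilidis et al., 2015). We also use the Fourier analysis of difference sets (Bogolyubov, 1939), the comparison of trajectories by doubling the time variable (Bénilan, 1972), and Carathéodory compression of moments (Tchakaloff, 1957).

### 1.2 Our Contributions

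- We prove that a bounded number of points of a trajectory determine all of it, up to a small error, among all non-expansive modules. The bound depends only on the dimension and the accuracy.
- We prove that the limit of an averaged iteration is approximated by a first-order formula of bounded length in the module. The limit itself need not be definable.
- We deduce that hyper-training generalizes at infinite depth. The corresponding statement uniformly over finite depths is false.

## 2 The Framework

### 2.1 The GKM Scheme at Infinite Depth

For $H\succ0$, let $\|u\|_H^2=\langle u,Hu\rangle$. A map $T$ on $\mathbb R^n$ is *averaged* if $T=(1-\alpha)I+\alpha D$, where $\alpha\in(0,1)$ and $D$ is non-expansive in $\|\cdot\|_H$. The GKM scheme is
$$u^{k+1}=T(u^k).$$
If $\mathrm{Fix}(T)\neq\emptyset$, the distance from $u^k$ to each fixed point is non-increasing, and $u^k$ converges to a fixed point $u^\infty$ (Bauschke & Combettes, 2011, Chapter 5). In particular,
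$$\|u^0-u^\infty\|_H\le2\,\mathrm{dist}_H(u^0,\mathrm{Fix}(T)).\tag{1}$$

### 2.2 Hyper-training from Samples

Let $T$, $H$ and $u^0$ depend on hyper-parameters $\omega\in\Omega$ and on a datum $b\in\mathcal B$, both finite-dimensional. Given a loss $\ell$, put
$$\ell^\infty(\omega,b)=\ell(u^\infty(\omega,b),\omega,b).$$
For independent samples $b_1,\dots,b_M$ from a distribution $P$, the population and empirical objectives are
$$\Phi(\omega)=\mathbb E\,\ell^\infty(\omega,b),\qquad \Phi_M(\omega)=\frac1M\sum_{j=1}^M\ell^\infty(\omega,b_j).$$

*Definable* will mean definable in a fixed o-minimal expansion of the real field (van den Dries, 1998). Semialgebraic sets and maps are the basic example. A larger such structure also contains $\exp$ and $\log$.

## 3 Depth-Free Analysis

This section states the results. Complete proofs are in Appendix A.

### 3.1 Approximation Quality of Training

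The first result needs no definability.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $T$ be non-expansive on $(\mathbb R^n,\|\cdot\|_H)$, suppose that $u^k=T^ku^0$ converges to $u^\infty$, and let $\varepsilon\in(0,\frac12)$. Then there is a set*
$$S\subset\{u^k:0\le k\le\infty\},\qquad |S|\le(2n/\varepsilon)^{Cn^4},$$
*such that every map $T'$ that is non-expansive in the same norm and equals $T$ on $S$ satisfies*
$$\sup_{k\ge0}\|T'^ku^0-u^k\|_H\le\varepsilon\,\|u^0-u^\infty\|_H .$$

The two trajectories are compared at the same index $k$. Even if the iteration spirals arbitrarily many times, $S$ determines its phase throughout. Exact agreement on $S$ is needed, as the example in the introduction shows.

The proof first certifies one time scale by a Lyapunov function with boundedly many frequencies. A trajectory can move on arbitrarily many scales, so most scales must be skipped. We skip them in $O_n(1/\rho)$ jumps of length $O(\rho)$. Adding the jump lengths would give a constant error. Instead, we show that each jump changes the squared error by at most an inner product with a mean displacement of the other trajectory, and that these displacements are small on average.

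Applying the theorem with accuracy $\varepsilon/4$ to an $(\varepsilon/4)$-net of initial points gives the following.

**Corollary 3.2.** *Let $T$ be averaged with a fixed point $u^*$. There is a set $S$ of $(2n/\varepsilon)^{O(n^4)}$ points such that every non-expansive $T'$ equal to $T$ on $S$ satisfies $\|T'^ku-T^ku\|_H\le\varepsilon$ for all $k$ and all $u$ with $\|u-u^*\|_H\le1$.*

Some exponential dependence on the dimension is unavoidable.

**Proposition 3.3.** *For even $n$ and $\varepsilon=1/4$, there are an averaged $T$ and a point $u^0$ for which every set $S\subset\mathbb R^n$ with the property in Theorem 3.1 has at least $e^{n/16}$ points.*

### 3.2 Generalization of Hyper-training

**Assumption 3.1.** The sets $\Omega,\mathcal B$ and the maps $T(u,\omega,b)$, $H(\omega,b)\succ0$ and $u^0(\omega,b)$ are definable. Each $T(\cdot,\omega,b)$ is averaged in $\|\cdot\|_{H(\omega,b)}$ and has a fixed point.

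**Theorem 3.4.** *Under Assumption 3.1, for every $\varepsilon>0$ there is a definable map $\sigma_\varepsilon:\Omega\times\mathcal B\to\mathbb R^n$ such that*
$$\|\sigma_\varepsilon-u^\infty\|_H\le\varepsilon\,\|u^0-u^\infty\|_H\quad\text{on all of }\Omega\times\mathcal B.$$

**Remark 1.** One cannot take $\varepsilon=0$. The map $T(u)=u-\frac32\min\{\max\{u,0\},\omega\}$, with $\omega\in(0,1)$, is averaged and semialgebraic. From $u^0=1$, its limit is zero exactly when $2/(3\omega)$ is an integer. An infinite discrete set is not definable.

**Assumption 3.2.** The loss $\ell$ is definable and takes values in $[0,1]$. There are constants $L_\ell,R_0$ such that, for all $(\omega,b)$, the function $\ell(\cdot,\omega,b)$ is $L_\ell$-Lipschitz in $\|\cdot\|_H$ and $\mathrm{dist}_H(u^0,\mathrm{Fix}(T))\le R_0$.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2,*
$$\Delta_M:=\sup_P\ \mathbb E^*\sup_{\omega\in\Omega}|\Phi_M(\omega)-\Phi(\omega)|\longrightarrow0\qquad(M\to\infty),$$
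*where $P$ ranges over all Borel distributions on $\mathcal B$ and $\mathbb E^*$ is outer expectation. If the data of the two assumptions are semialgebraic, then $\Delta_M\le C'M^{-c/n^4}$. Here $c>0$ is absolute, and $C'$ depends only on the family and the loss.*

In particular, a minimizer of $\Phi_M$ has expected excess risk at most $2\Delta_M$.

**Remark 2.** There is no such bound uniformly over finite depths. On $\mathbb C$, take the averaged map $T(u)=u/(1+i\omega b)$, with $u^0=1$ and $\omega,b\in[0,1]$. For the data $b_j=2\pi8^j/K\le K^{-2/3}$,
$$u^K=e^{-2\pi i8^j\omega}+O(K^{-1/3}).$$
Choosing the base-8 digits of $\omega$ from $\{0,4\}$ makes each $\mathrm{Re}\,u^K$ larger than $1/2$ or smaller than $-1/2$, at will. So depth $K$ shatters order $\log K$ data with a constant margin.

## 4 Applications for Learning and Vision

We verify the assumptions for modules of the kind used by Liu et al. (2022). In each case the observations are bounded, $u^0=0$, and $\ell$ is the squared reconstruction error truncated at one.

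**Sparse Coding by Proximal Gradient.** For $\frac12|Qu-b|^2+\kappa|u|_1$, the proximal gradient map with step at most $1/\|Q\|^2$ is averaged and semialgebraic. Every solution satisfies $|u|_1\le|b|^2/(2\kappa)$. Theorem 3.5 therefore covers learning the step, the weight $\kappa\ge\kappa_0>0$, and an arbitrary dictionary $Q$. No incoherence or rank condition is needed.

**Sparse Coding by the Augmented Lagrangian Method.** Consider minimizing $\kappa|u_1|_1+|u_2|_1$ subject to $Qu_1+u_2=b$. The proximal augmented Lagrangian map is semialgebraic and firmly non-expansive for $H=\mathrm{diag}(G,I/\beta)$ (Liu et al., 2022, Appendix B). Comparison with the feasible point $(0,b)$ bounds the primal solutions, and all multipliers have entries in $[-1,1]$. The theorem applies with arbitrary $Q$, with $\kappa\ge\kappa_0$, and with $G\succ0$ and $\beta>0$ in compact semialgebraic ranges.

**Image Deconvolution.** Let $D$ be a non-expansive ReLU network, followed by a Euclidean proximal gradient step for a semialgebraic convex model and by projection onto $[0,1]^n$. Brouwer's theorem gives a fixed point in the cube. The theorem then covers learning the network weights. Its qualitative part also covers sigmoid and softplus activations.

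## 5 Conclusions

A convergent non-expansive iteration in finite dimension is determined, at all depths, by boundedly many of its steps. For definable averaged modules, the selected fixed point is also learnable from samples. The constants are far too large for numerical use, and we give no efficient method for finding the certificate. The optimal dependence on $n$ remains open.

## References

- Bartlett, P., Indyk, P., Wagner, T. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022.
- Basu, S., Pollack, R., Roy, M.-F. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43, 1996.
- Bauschke, H. H., Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
- Behboodi, A., Rauhut, H., Schnoor, E. Compressive sensing and neural networks from a statistical learning perspective. In *Compressed Sensing in Information Processing*, 2022.
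- Bénilan, P. *Équations d'évolution dans un espace de Banach quelconque et applications*. Thesis, Orsay, 1972.
- Bogolyubov, N. Sur quelques propriétés arithmétiques des presque-périodes. *Ann. Chaire Phys. Math. Kiev* 4, 1939.
- Chen, X., Zhang, Y., Reisinger, C., Song, L. Understanding deep architectures with reasoning layer. *NeurIPS*, 2020.
- Dafermos, C. M., Slemrod, M. Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.* 13, 1973.
- Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.
- Dauber, A., Feder, M., Koren, T., Livni, R. Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*, 2020.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Goldberg, P. W., Jerrum, M. R. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
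- Kohlenbach, U., Leuştean, L., Nicolae, A. Quantitative results on Fejér monotone sequences. *Commun. Contemp. Math.* 20, 2018.
- Laskowski, M. C. Vapnik-Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 1992.
- Liu, R., Liu, X., Zeng, S., Zhang, J., Zhang, Y. Optimization-derived learning with essential convergence analysis of training and hyper-training. *ICML*, 2022.
- Manselli, P., Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
- Neumann, E. Computational problems in metric fixed point theory and their Weihrauch degrees. *Log. Methods Comput. Sci.* 11, 2015.
- Pabbaraju, C., Winston, E., Kolter, J. Z. Estimating Lipschitz constants of monotone deep equilibrium models. *ICLR*, 2021.
- Pethick, T. How to build and train your recurrent-depth model: A fixed-point perspective. arXiv:2611.31513, 2026.
- Ryu, E. K., Taylor, A. B., Bergeling, C., Giselsson, P. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM J. Optim.* 30, 2020.
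- Sambharya, R., Stellato, B. Data-driven performance guarantees for classical and learned optimizers. *JMLR* 26, 2025.
- Tchakaloff, V. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.* 81, 1957.
- van der Vaart, A. W., Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A. Detailed Proofs

Let $B$ be the closed Euclidean unit ball in $\mathbb R^n$. In the lemmas, a *map* is a non-expansive $T:B\to B$ with $T0=0$, and an *orbit* is a sequence $v(s)=T^sp$. All times are integers, and a *lag* is a random non-negative integer. Constants in $O(\cdot)$ are absolute. It suffices to prove the theorems for small $\varepsilon$ and with error $O(\varepsilon)$.

For $\delta\le1$, partition $B$ into at most $J(\delta)=\lfloor(5/\delta)^n\rfloor$ cells of diameter at most $\delta$.

Call $c\in\mathbb Z$ an *$\eta$-period after $h$* if $|v(s+|c|)-v(s)|\le\eta$ for all $s\ge h$. This distance is non-increasing in $s$, so it suffices to check one $s\le h$. Call $r\ge0$ *$\eta$-stable* if $|v(2r)-v(r)|\le\eta$, that is, if $r$ is an $\eta$-period after $r$.

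### A.1 Approximation Quality of Training

We begin with four lemmas on the geometry of orbits.

**Lemma A.1.** *For every orbit $v$ and every $K$, the set $\{0,\dots,K\}$ splits into at most $J(\delta)$ intervals with the following property. For each interval $I$ there are an orthogonal operator $U$ on a Euclidean space and a vector $f$, with $|f|\le1$, such that*
$$|\langle v(s),v(s')\rangle-\langle U^sf,U^{s'}f\rangle|\le8\delta\qquad(s,s'\in I).\tag{2}$$

*Proof.* Start at $a=0$. Let $a+\tau\le K$ be the last time at which the orbit is in the cell of $v(a)$. Put $I=[a,a+\tau]$ and restart at $a+\tau+1$. No starting cell is used twice.

If $\tau=0$, take $f=v(a)$ and let $U$ be the identity. Otherwise $\tau$ is a $\delta$-period after $a$. Let $f$ be the $\tau$-periodic sequence equal to $v$ on $[a,a+\tau)$, viewed in $L^2(\mathbb Z/\tau\mathbb Z;\mathbb R^n)$ with the uniform probability. Let $U$ be the shift. Then $|f(s)-v(s)|\le2\delta$ on $[a,a+2\tau]$.

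Fix $s,s'\in I$. As $j$ runs from $0$ to $\tau$, the distance $|v(s+j)-v(s'+j)|$ is non-increasing and falls by at most $2\delta$. The two norms are non-increasing and fall by at most $\delta$. By polarization, $\langle v(s+j),v(s'+j)\rangle$ stays within $4\delta$ of its initial value. Replace $v$ by $f$, at a further cost of $4\delta$, and average over $0\le j<\tau$. ∎

**Lemma A.2.** *Let $\eta\le1$ and $\Lambda=2J(\eta^2/65)^2$. For every $h\ge1$, every orbit has an $\eta$-stable $r\in[h,2^\Lambda h]$.*

*Proof.* Put $\delta=\eta^2/65$ and $J=J(\delta)$. One of the $J$ ranges $[h(2J+1)^j,h(2J+1)^{j+1})$, $0\le j<J$, lies in a single interval $I$ of Lemma A.1. Let $h'$ be its left endpoint.

Two of the points $v(h'),v(2h'),\dots,v((J+1)h')$ share a cell. Their times differ by some $r\in[h',Jh']$, so $r,2r\in I$. By (2), two pairs in $I$ with the same time difference have squared distances within $64\delta$ of each other. Hence $|v(2r)-v(r)|^2\le\delta^2+64\delta\le\eta^2$. Finally, $r\le(2J+1)^Jh\le2^\Lambda h$. ∎

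The next lemma supplies the cancellation between jumps.

**Lemma A.3.** *Let $t_j=Y_1+\dots+Y_j$ be the partial sums of finitely many independent lags. Suppose $W$ indices are marked, and each marked $Y_j$ has the form $X+\beta X'$. Here $X,X'$ are independent copies of a lag, which may depend on $j$, and $\beta$ is an independent fair bit. Then every orbit satisfies*
$$\sum_{j\text{ marked}}|\mathbb Ev(t_j)-\mathbb Ev(t_{j-1})|\le6\sqrt\delta\,W+9J(\delta)\sqrt W .$$

*Proof.* Assume $W\ge1$. By truncation and dominated convergence, we may assume that all $t_j\le K$. Fix an interval $I$ of Lemma A.1, and put
$$m_j=\mathbb E[1_I(t_j)U^{t_j}f],\qquad A_j=\mathbb EU^{Y_j}.$$
Independence gives $m_j-A_jm_{j-1}=\mathbb E[(1_I(t_j)-1_I(t_{j-1}))U^{t_j}f]$. A non-decreasing sequence enters and leaves $I$ at most once, so $\sum_j|m_j-A_jm_{j-1}|\le2$. Since $|m_j|\le1$ and $\|A_j\|\le1$, telescoping gives
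$$\sum_j\big(|m_{j-1}|^2-|A_jm_{j-1}|^2\big)\le5,$$
and all terms are non-negative.

For a marked index, $A_j=(Z+Z^2)/2$ with $Z=\mathbb EU^X$ and $\|Z\|\le1$. Thus, for every $m$,
$$|A_jm|^2\le|m|^2-\tfrac14|m-Zm|^2,\qquad |m-A_jm|\le\tfrac32|m-Zm|.$$
By Cauchy–Schwarz, $\sum_{j\text{ marked}}|m_j-m_{j-1}|\le2+\sqrt{45W}\le9\sqrt W$.

Let $\mu_j$ be the law of $t_j$ minus the law of $t_{j-1}$. By (2),
$$\Big|\sum_{s\in I}\mu_j(s)v(s)\Big|\le|m_j-m_{j-1}|+\sqrt{8\delta}\sum_{s\in I}|\mu_j(s)|.$$
Sum over the intervals and the marked indices, using $\sum_s|\mu_j(s)|\le2$. ∎

The following is a perturbed form of the Manselli–Pucci argument. Put
$$L=12\sqrt{n+1}\,(5\sqrt{n+1})^n.$$

**Lemma A.4.** *Let $\rho\le1$ and $p_0,\dots,p_W\in B$. Suppose that $|p_{i+1}-p_i|>\rho$ for all $i<W$, and that $|p_j-p_l|\le|p_i-p_l|+\rho^2/45$ whenever $i<j\le l$. Then $W\le L/\rho$.*

*Proof.* Fix $i<W$. For $j>i$ we have $\rho<2|p_j-p_i|+\rho^2/45$, so $|p_j-p_i|\ge\rho/3$. For $i<j\le l$,
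$$2\langle p_j-p_i,p_l-p_i\rangle=|p_j-p_i|^2+|p_l-p_i|^2-|p_j-p_l|^2\ge\frac{\rho^2}9-\frac{5\rho^2}{45}=0.$$
So the unit vectors $e_j=(p_j-p_i)/|p_j-p_i|$ have non-negative inner products. By Carathéodory's theorem, the shortest vector $e$ in their convex hull has $|e|^2\ge1/(n+1)$. It also satisfies $\langle e,e_j\rangle\ge|e|^2$.

Fix a net of the unit sphere with mesh $1/(2\sqrt{n+1})$ and at most $(5\sqrt{n+1})^n$ points. Assign to $i$ a net point $z$ nearest to $e/|e|$. Then
$$\langle z,p_j-p_i\rangle\ge\frac{\rho}{6\sqrt{n+1}}\qquad\text{for all }j>i.$$
Since $\langle z,\cdot\rangle\in[-1,1]$ on $B$, each $z$ is assigned at most $12\sqrt{n+1}/\rho$ times. ∎

We now fix the parameters, with $\Lambda$ as in Lemma A.2:
$$\delta=\frac{\varepsilon^4}{L^2},\qquad\rho=\frac{\varepsilon^4}{LJ(\delta)^2},\qquad\eta=\frac{\rho^3}{90L},\qquad\eta'=\frac{\eta}{\Lambda^2}.$$
Note that $(L/\rho)\sqrt\eta\le\varepsilon^2$.

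We use two kinds of *links* from $p\in B$ to $q\in B$ for a map $T$.

- A **walk** with error $\xi$ is a lag $Y$ such that $\mathbb E|T^Yy-q|^2\le|y-p|^2+\xi$ for all $y\in B$.
- A **jump** with error $\xi$ requires $|p-q|\le2\rho$. It is a pair of lags $(X,Y)$ such that $X$ is a walk from $q$ to $q$ with error $\xi$, and
$$\mathbb E|T^Yy-q|^2\le\mathbb E|T^Xy-p|^2+\xi\qquad\text{for all }y\in B.$$

**Proposition A.5.** *Suppose $z$ is joined to $z'$ by a finite chain of links for $T$, with at most $L/\rho$ jumps and total error $\Xi$. Let $t$ be a sum of independent lags, namely $Y$ for each walk and $X+\beta X'+Y$ for each jump. Then*
$$\mathbb E|T^tz-z'|^2\le4\Xi+60\varepsilon^2.$$

*Proof.* Consider a jump and put $y_1=T^{X+\beta X'}y$. Powers of $T$ commute. Applying the walk property of $X$ and then the jump inequality gives
$$\mathbb E|T^Yy_1-q|^2\le\mathbb E|T^{Y+\beta X'}y-q|^2+\xi\le\mathbb E|y_1-p|^2+2\xi.$$
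The walk property also gives $\mathbb E|y_1-q|^2\le|y-q|^2+2\xi$. The function $|\cdot-p|^2-|\cdot-q|^2$ is affine with gradient $2(q-p)$. Therefore
$$\mathbb E|T^Yy_1-q|^2\le|y-p|^2+2\langle\mathbb Ey_1-y,\,q-p\rangle+4\xi.$$
Apply this inequality and the walk inequalities along the chain, conditioning on the earlier lags. Mark the lags $X+\beta X'$. By Lemma A.3, the expected inner-product terms sum to at most
$$4\rho\big(6\sqrt\delta\,L/\rho+9J(\delta)\sqrt{L/\rho}\big)=60\varepsilon^2.\qquad∎$$

Links will come from Lyapunov functions. A *quadratic* is a function $F(y)=a|y|^2+\langle w,y\rangle+e$. Its *mass* is $a$, and its norm is $\|F\|=(a^2+|w|^2+e^2)^{1/2}$. Write $Q_p(y)=|y-p|^2$. For $p,q\in B$,
$$\sup_B|F|\le2\|F\|,\qquad\|Q_p\|\le3,\qquad\|Q_p-Q_q\|\le3|p-q|.$$

Let $\mathbb T^d\subset\mathbb C^d$ be the torus, with coordinatewise multiplication. A **monitor** of order $d$ for $T$, with source $p\in B$, consists of $\lambda\in(0,1)$, $\theta\in\mathbb T^d$, and quadratics $F(g,\cdot)$ whose coefficients are Hermitian forms in $g$. Writing $a(g)$ for the mass, we require for all $g\in\mathbb T^d$ and $y\in B$ that
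$$\begin{aligned}a(\theta g)&\ge\lambda a(g),\\ F(\theta g,Ty)&\le\lambda F(g,y)+\big(a(\theta g)-\lambda a(g)\big)|Ty-p|^2.\end{aligned}\tag{3}$$

For $t\in\mathbb Z$, put $F_t=\lambda^{-t}F(\theta^t,\cdot)$ and let $a_t$ be its mass. Then $a_t$ is non-decreasing, and telescoping (3) gives, for $t\ge0$,
$$F_t(T^ty)\le F_0(y)+\sum_{j=1}^t(a_j-a_{j-1})|T^jy-p|^2.\tag{4}$$
The sequence $(F_{t_0+t})_t$ also comes from a monitor, which we call the *shift by $t_0$*.

**Lemma A.6.** *Every monitor has the following properties, for all $y\in B$ and $t\ge0$.*

1. *For $p',q\in B$,*
$$|T^ty-q|^2\le|y-p'|^2+6\|F_0-Q_{p'}\|+6\|F_t-Q_q\|.$$
2. *Suppose $\|F_0\|+\|F_t-Q_q\|\le\xi\le\frac12$. Let $\Pr(X=j)=(a_j-a_{j-1})/(a_t-a_0)$ for $1\le j\le t$. Then*
$$|T^ty-q|^2\le\mathbb E|T^Xy-p|^2+6\xi.$$

*Proof.* Use (4). For part 1, its sum is at most $4(a_t-a_0)\le4|a_t-1|+4|a_0-1|$. For part 2, its sum equals $(a_t-a_0)\mathbb E|T^Xy-p|^2$, and $|a_t-a_0-1|\le\xi$. ∎

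Every time scale has a monitor of bounded order, and boundedly many values of $T$ suffice to verify it.

**Lemma A.7.** *Let $v$ be an orbit of $T$, $h\ge1$, $0<\xi\le\frac12$ and $\lambda=2^{-1/h}$. There are a symmetric set $\Pi\subset(-h,h)$ of $\xi$-periods after $h$, an even real function $\psi(c)=\sum_{j=1}^d\gamma_j\theta_j^c$, and a monitor with parameters $\lambda,\theta$ and source $v(0)$. Their order is $d=d(\xi)\le(2/\xi)^{O(n)}$, and they satisfy the following.*

*(a) $\sum_{c\in\Pi}\lambda^{-c}\psi(c)^2=1$ and $\sum_{c\notin\Pi}\lambda^{|c|}\psi(c)^2=O(\xi)$.*

*(b) $F_t=\sum_{c\le t}\lambda^{-c}\psi(c)^2Q_{v(t-c)}$.*

*(c) $\|F_{-2h}\|=O(\xi)$. For $2h\le t\le9h$, $\|F_t-Q_{v(t)}\|=O(\xi)$. For all $t$, $\|F_t\|=O(\lambda^{-2|t|})$.*

*(d) There is a set of at most $(2n+2)d^2+1$ orbit points such that (3) holds for every map $T'$ equal to $T$ on that set.*

*Proof.* Put $J=J(\xi)$ and $R=\lceil\log_2(1/\xi)\rceil+2$. There is a set $A\subset\{0,\dots,h-1\}$ of at least $h/J$ times whose orbit points share a cell. Then $\Pi=A-A$ consists of $\xi$-periods after $h$.

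On $\mathbb Z/Rh\mathbb Z$, let $f(c)=|A\cap(A+c)|/|A|$. This even function vanishes off $\Pi$. Its Fourier coefficients are non-negative and sum to $f(0)=1$. Its constant coefficient is at least $1/(JR)$.

Let $d=\lceil(JR)^2/\xi\rceil$, and obtain $\psi$ by keeping the coefficients that are at least $1/d$. There are at most $d$ of them. The mean of $(f-\psi)^2$ is at most $1/d$, while the mean of $\psi^2$ is at least $(JR)^{-2}$. So at most a fraction $\xi$ of the mass of $\psi^2$ in one period lies off $\Pi$.

Rescale $\psi$ to obtain the first identity in (a). In one period, the mass of $\psi^2$ is then at most $2$ on $\Pi$ and at most $4\xi$ elsewhere. The weights $\lambda^{|c|}$ sum to $O(1)$ on each residue class. On the translate $\Pi+jRh$ they are at most $2^{1-|j|R}$. This proves (a).

Put $\psi_g(c)=\sum_j\gamma_jg_j\theta_j^c$ and define
$$F(g,y)=\sum_{s\ge0}\lambda^s|\psi_g(-s)|^2\,|y-v(s)|^2.$$
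This gives (b). For $c\le9h$ we have $\lambda^{-c}\le2^{18}\lambda^{|c|}$. For $c\in\Pi$ and $t\ge2h$ we have $|v(t-c)-v(t)|\le\xi$. For $c\le t$ we have $\lambda^{-c}\le\lambda^{-2|t|}\lambda^{|c|}$. Together with (a) and (b), these three facts give (c).

Separating the term $s=0$ gives $a(\theta g)-\lambda a(g)=|\psi_g(1)|^2\ge0$. It also shows that the second line of (3), for a map $T'$, is equivalent to $\sum_{s\ge0}\lambda^sG_s(g,y,T'y)\ge0$, where
$$G_s(g,y,y')=|\psi_g(-s)|^2\big(|y-v(s)|^2-|y'-v(s+1)|^2\big).$$
The functions $G_s$ form a bounded sequence in a real vector space of dimension at most $(2n+2)d^2$. In finite dimension, a countable convex combination lies in the convex hull of its terms. By Carathéodory's theorem, $\sum_s\lambda^sG_s$ is therefore a non-negative combination of at most $(2n+2)d^2+1$ of the $G_s$.

If $T'=T$ at the corresponding points $v(s)$, each of these terms is non-negative at $y'=T'y$. This proves (d), including the case $T'=T$. ∎

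We next divide a convergent trajectory into stages. Suppose $|u^0|=1$ and $T^ku^0\to0$, and put $p_0=u^0$. If $|p_i|\le2\rho$, stop. Otherwise let $v$ be the orbit of $p_i$ and proceed as follows.

1. Let $r_i$ be the largest $\eta$-stable $r\ge0$ with $|v(r)-p_i|\le\rho$. It exists because $r=0$ qualifies and $v(r)\to0$.
2. By Lemma A.2, choose an $\eta$-stable $r_i^+\in[16(r_i+1),\,2^{\Lambda+4}(r_i+1)]$.
3. Put $q_i=v(4r_i)$ and $p_{i+1}=v(r_i^+)$.

**Lemma A.8.** *The construction stops after $W\le L/\rho$ stages. Moreover $|q_i-p_i|\le2\rho$, and consecutive stages satisfy $r_{i+1}\ge r_i^+$.*

*Proof.* Stability gives $|q_i-p_i|\le\rho+3\eta\le2\rho$. The integer $r_i^+$ is an $\eta$-period after $0$ for the orbit of $p_{i+1}$, so it qualifies in step 1 of the next stage.

By maximality of $r_i$, we have $|p_{i+1}-p_i|>\rho$. For $l>i$, the map $T^{r_i^+}$ moves $p_l$ by at most $\eta$. Hence $|p_{i+1}-p_l|\le|p_i-p_l|+\eta$. If there were $\lfloor L/\rho\rfloor+1$ stages, these errors would sum to at most $2L\eta/\rho=\rho^2/45$. This contradicts Lemma A.4. ∎

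**Proof of Theorem 3.1.** If $u^0=u^\infty$, take $S=\{u^0\}$. Otherwise an affine change of variables makes the norm Euclidean, $u^\infty=0$ and $|u^0|=1$.

*The set $S$.* In stage $i$, apply Lemma A.7 to the orbit $v$ of $p_i$, with $\xi=\eta'$ and
$$h=2^j\max\{r_i,1\},\qquad0\le j\le\Lambda+4.$$
Let $S$ consist of all the resulting sets from (d), together with $0,u^0,u^1,u^2,u^3$. We have $1/\rho,\,1/\eta=(2n/\varepsilon)^{O(n^2)}$ and $\Lambda,\,1/\eta'=(2n/\varepsilon)^{O(n^3)}$. Hence $|S|\le(2n/\varepsilon)^{O(n^4)}$.

Let $T'$ be non-expansive and equal to $T$ on $S$. It fixes $0$, so it maps $B$ into $B$.

*Walks.* The windows $[4h,8h]$ cover $[4\max\{r_i,1\},4r_i^+]$. On each window, Lemmas A.6(1) and A.7(c) give walks with error $O(\eta')$ between any two times, taken in increasing order. The case $r_i=0$ occurs only for $i=0$, and there the first four steps are exact. Concatenation gives, for all $y\in B$,
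$$|T'^ty-T^tq_i|^2\le|y-q_i|^2+O(\eta)\qquad(0\le t\le3r_i^+).\tag{5}$$
In particular, the constant lag $r_i^+-4r_i$ is a walk from $q_i$ to $p_{i+1}$.

*Jumps.* Suppose $r=r_i\ge1$. Shift the monitor with $h=r$ by $-2r$, and apply Lemma A.6(2) with $t=6r$. This gives a lag $X\le6r$ such that
$$|T'^{6r}y-q_i|^2\le\mathbb E|T'^Xy-p_i|^2+O(\eta).$$
By (a) and (b), $X\in2r+\Pi$ with probability $1-O(\eta)$. On this event $|T^Xq_i-q_i|\le3\eta$, because $r$ is stable. So (5) shows that $X$ is a walk from $q_i$ to itself for $T'$, with error $O(\eta)$. Thus $(X,6r)$ is a jump from $p_i$ to $q_i$ with error $O(\eta)$.

*Comparison at all times.* These links and their lags are the same for $T$ and $T'$. The total lag of stage $i$ is at most $r_i^++14r_i\le2r_i^+$. Since $r_{i+1}^+\ge16r_i^+$, the total lag through stage $i$ is at most $3r_i^+$.

Apply Proposition A.5 to the chain ending at $p_i$, for both maps, and add the two bounds. Some value $\tau_i$ of the total lag then satisfies
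$$|T'^{\tau_i}u^0-p_i|+|T^{\tau_i}u^0-p_i|=O(\varepsilon).$$
Here $\tau_0=0$ and $\tau_{i+1}\le3r_i^+$.

Given $k$, let $i$ be the largest index with $\tau_i\le k$. If $i=W$, both trajectories have norm $O(\varepsilon)$ from time $\tau_W$ on. Otherwise $t=k-\tau_i\le3r_i^+$. By non-expansiveness, $T'^ku^0$ is within $O(\varepsilon)$ of $T'^tq_i$, and $T^ku^0$ is within $O(\varepsilon)$ of $T^tq_i$. Inequality (5) with $y=q_i$ completes the proof. ∎

**Proof of Proposition 3.3.** Identify $\mathbb R^n$ with $\mathbb C^m$, where $m=n/2$, and let $u^0=m^{-1/2}(1,\dots,1)$. Choose rationally independent $\nu_1,\dots,\nu_m$, and put
$$T=\mathrm{diag}\big((1+i\kappa\nu_j)^{-1}\big)\circ\mathrm{Proj}_B .$$
This composition of firmly non-expansive maps is averaged, has range in $B$, and satisfies $T^ku^0\to0$.

As $\kappa\downarrow0$, the orbit approximates $m^{-1/2}(e^{-i\nu_jt})_j$ uniformly for bounded $t=k\kappa$. By Kronecker's theorem, for small $\kappa$ it passes within $1/4$ of every $z\in\{\pm m^{-1/2}\}^m$ at some time $k\ge1$.

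Let $S$ have the stated property. It is clearly nonempty. The map $T'=\mathrm{Proj}_{\mathrm{conv}\,T(S)}\circ T$ equals $T$ on $S$, so every such $z$ is within $1/2$ of $\mathrm{conv}\,T(S)$. Hence $\langle p,z\rangle\ge1/2$ for some $p\in T(S)\subset B$. By Hoeffding's inequality, one $p$ serves at most a fraction $e^{-m/8}$ of the points $z$. Thus $|S|\ge e^{n/16}$. ∎

### A.2 Generalization of Hyper-training

The definition of a link involves arbitrarily high powers of $T$. We replace it by tests that use $T$ only a bounded number of times. Condition (3) already has this form.

All monitors below have order $d(\eta')$, and $C_0$ is a large absolute constant. Say that a monitor *reaches $q$ with tolerance $\xi$* if, for some $\zeta\in\mathbb C^d$, the weights $\nu_t=\lambda^{5t}|\sum_j\zeta_j\theta_j^t|^2$ satisfy
$$\sum_{t\ge0}\nu_t=1,\qquad\sum_{t\ge0}\nu_t\lambda^{-t}\le C_0,\qquad\sum_{t\ge0}\nu_t\|F_t-Q_q\|^2\le C_0\xi.\tag{6}$$

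- A pair $(p,q)$ passes the **walk test** if $q=T^4p$, or if some monitor with $\|F_0-Q_p\|\le C_0\eta'$ reaches $q$ with tolerance $\eta'$.
- A pair $(p,q)$ passes the **jump test** if $|p-q|\le2\rho$ and there are monitors $F,F'$ with the same $\lambda,\theta$ as follows. The monitor $F$ has source $p$, has masses $a_t$, and reaches $q$ with tolerance $\eta$. In addition,
$$\|F_0\|+\|F'_0-Q_q\|\le C_0\eta,\qquad\sum_{t\ge1}\lambda^{6t}(a_t-a_{t-1})\|F'_t-Q_q\|^2\le C_0\eta.\tag{7}$$

Expanding the Hermitian forms turns each series in (6) and (7) into $O(nd^6)$ geometric series, with ratios of modulus at most $\lambda^3$. Their sums are rational functions of the real and imaginary parts of the data. So both tests are first-order conditions in $T,p,q$, of length depending only on $n$ and $\varepsilon$.

**Lemma A.9.** *A pair passing the walk test is joined by a walk with error $O(\sqrt{\eta'})$. A pair passing the jump test is joined by a jump with error $O(\sqrt\eta)$.*

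*Proof.* If $q=T^4p$, the constant lag $4$ is an exact walk. Otherwise, (6) and Markov's inequality give a time $t$ with
$$\lambda^{-t}\le3C_0,\qquad\|F_t-Q_q\|^2\le3C_0\xi.$$
For the walk test, apply Lemma A.6(1).

For the jump test, take $Y=t$ and take $X$ from Lemma A.6(2). Since $a_t-a_0\ge1/2$, condition (7) gives
$$\mathbb E\|F'_X-Q_q\|^2\le2(3C_0)^6C_0\eta.$$
Lemma A.6(1), applied to $F'$, shows that $X$ is a walk from $q$ to $q$ with error $O(\sqrt\eta)$. ∎

**Lemma A.10.** *In each stage of Lemma A.8, $p_i$ is joined to $p_{i+1}$ by a chain of at most one pair passing the jump test and at most $\Lambda+6$ pairs passing the walk test.*

*Proof.* Use the monitors from the proof of Theorem 3.1. Each walk within a window uses the shift by $t_0=4h$ and ends at some $v(s)$ with $4h\le s\le8h$. The jump uses $h=r_i$, the shift by $t_0=-2h$, and $s=4h$. In both cases $t_1=s-t_0\in[0,6h]$. The conditions on $F_0$ follow from Lemma A.7(c).

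To verify (6), take $\nu_t$ proportional to $\lambda^{5t}\psi(t-t_1)^2$ for $t\ge0$. Since $\psi$ is even and $\Pi$ is symmetric, (a) bounds the normalizing sum below by a positive absolute constant. It also gives $\sum_t\nu_t\lambda^{-t}=O(1)$.

If $t-t_1\in\Pi$, then (c) gives $\|F_{t_0+t}-Q_{v(s)}\|=O(\eta')$, where $F$ denotes the unshifted monitor. For the other $t$, the square of this norm is $O(\lambda^{-4t})$. Their contribution to the last sum in (6) is therefore
$$O\Big(\sum_{t\ge0,\ t-t_1\notin\Pi}\lambda^t\psi(t-t_1)^2\Big)=O(\eta').$$

For (7), let $F'$ be the shift by $4h$. The mass increments of the jump's first monitor are $\lambda^{2h-t}\psi(t-2h)^2$. If $t-2h\in\Pi$, then $\|F'_t-Q_{q_i}\|=O(\eta)$ by (c) and the stability of $h$. The other terms contribute
$$O\Big(\sum_{t\ge1,\ t-2h\notin\Pi}\lambda^t\psi(t-2h)^2\Big)=O(\eta').$$

None of these constants depends on $C_0$, so a large $C_0$ suffices. When $r_i=0$, use the pair $(p_i,T^4p_i)$ in place of the jump. ∎

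**Proof of Theorem 3.4.** Fix $(\omega,b)$. Call a fixed point $u^*$ *accepted* if $u^*=u^0$, or if the following holds.

- There are affine coordinates in which $u^*=0$ and $\|\cdot\|_H/\|u^0-u^*\|_H$ is the Euclidean norm.
- In these coordinates, $u^0$ is joined to a point of norm at most $2\rho$ by at most $L/\rho$ chains of the form in Lemma A.10.

This is a first-order condition of bounded length, so the accepted points form a definable family $\mathcal A(\omega,b)$. By Lemmas A.8 and A.10, it contains $u^\infty$.

Conversely, let $u^*\ne u^0$ be accepted. By Lemma A.9, its links have total error
$$O\big((L/\rho)(\sqrt\eta+\Lambda\sqrt{\eta'})\big)=O(\varepsilon^2).$$
By Proposition A.5, some iterate is within $O(\varepsilon)$ of $u^*$ in the normalized coordinates. Distances to $u^*$ are non-increasing, so
$$\|u^\infty-u^*\|_H\le O(\varepsilon)\|u^0-u^*\|_H .$$
For small $\varepsilon$, the triangle inequality yields
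$$\|u^\infty-u^*\|_H\le O(\varepsilon)\|u^0-u^\infty\|_H\qquad(u^*\in\mathcal A(\omega,b)).\tag{8}$$
This is also true when $u^*=u^0$. Every definable family of nonempty sets has a definable selection (van den Dries, 1998, Chapter 6). Take $\sigma_\varepsilon$ to be a selection of $\mathcal A$. ∎

**Proof of Theorem 3.5.** Put
$$\ell_\varepsilon(\omega,b)=\inf_{u^*\in\mathcal A(\omega,b)}\ell(u^*,\omega,b).$$
This function is definable. By (1) and (8), it is uniformly within $O(L_\ell R_0\varepsilon)$ of $\ell^\infty$.

Every definable family of sets has finite VC dimension (Laskowski, 1992). Let $V_\varepsilon\ge1$ bound the VC dimension of the sets $\{(b,t):\ell_\varepsilon(\omega,b)<t\}$, indexed by $\omega$. For a $[0,1]$-valued class with this dimension, the expected uniform deviation is $O(\sqrt{V_\varepsilon/M})$ under every distribution (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). The suprema involved are definable and hence measurable. Therefore
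$$\Delta_M=O\big(L_\ell R_0\varepsilon+\sqrt{V_\varepsilon/M}\big).\tag{9}$$
Let $M\to\infty$ and then $\varepsilon\to0$.

In the semialgebraic case, introduce variables for the geometric sums in (6) and (7). The condition $\ell_\varepsilon(\omega,b)<t$ becomes a formula with one existential block, for the certificate, and one universal block, for (3). It has at most $N=C_1\varepsilon^{-O(n^4)}$ variables and polynomials, of degrees bounded independently of $\varepsilon$. Here $C_1$ depends on the family and the loss.

Quantifier elimination with two blocks gives an equivalent quantifier-free formula whose number of polynomials and degrees are at most $2^{N^{O(1)}}$ (Basu et al., 1996). A family with $m$ parameters, defined by $s$ polynomial conditions of degree at most $D_0$, has VC dimension at most $2m\log_2(8eD_0s)$ (Goldberg & Jerrum, 1995). Hence $V_\varepsilon\le C_2\varepsilon^{-C_3n^4}$, with $C_3$ absolute.

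Taking $\varepsilon=M^{-1/(2+C_3n^4)}$ in (9) proves the rate for large $M$. The bound $\Delta_M\le1$ covers the remaining $M$. ∎
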